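# Cubic regularization of Newton's method in an unknown norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of a function whose condition number of degree three is at least $\gamma$ in some Euclidean norm, when this norm is not given to the method. We show that the missing information squares the condition number. For high accuracy $\epsilon$, the dimension-free complexity is $\Theta(\gamma^{-4/7}\ln\frac1\epsilon)$ calls of a second-order oracle, against $\Theta(\gamma^{-2/7}\ln\frac1\epsilon)$ for a known norm. There is also a starting cost, which is $\gamma^{-2}$ up to a logarithmic factor. The upper bounds are attained by an affine-invariant scheme that takes its regularizer from Hessians along a random walk. The lower bounds hold for all randomized methods.

**Keywords:** convex optimization, cubic regularization, affine invariance, uniform convexity, condition number, lower complexity bounds.

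## 1 Introduction

**Motivation.** The classical Newton step commutes with linear changes of variables. Its cubic regularization [12] does not, because it needs a Euclidean norm chosen in advance.

In Section 5 of [10], Nesterov proposed to call a function non-degenerate for second-order methods if it has a Lipschitz Hessian and is uniformly convex of degree three. For the condition number $\gamma=\sigma_3/L_3$ he obtained the bound $O(\gamma^{-1/3}\ln\frac1\epsilon)$. Restarts of the later optimal schemes [9, 7, 3] reduce the exponent to $2/7$, and the basic scheme can adapt to unknown constants [5]. In all these results $\gamma$ is measured in the norm used by the method, and a bad norm makes it arbitrarily small. Yet being well conditioned in *some* norm is a property of the function alone. This suggests the following question.

> *How hard is it to minimize a function that is non-degenerate in a Euclidean norm which we do not know?*

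For the usual condition number, any single Hessian supplies a suitable norm. For degree three the Hessians may be singular, and it is not clear that a dimension-free bound exists. The affine-invariant methods of [6] and [8] do not cover this case. The former take their geometry from a given bounded feasible set. The latter requires a form of self-concordance, which fails even for $\|x\|^3$.

Let $\mathcal N(\gamma,\epsilon)$ be the complexity of our problem, and put $S=\ln\frac1\epsilon$. For small $\gamma$ and $\epsilon$ we prove

$$
c\left(\gamma^{-2}+\gamma^{-4/7}S\right)\le \mathcal N(\gamma,\epsilon)\le C\left(\gamma^{-2}\ln^2\tfrac1\gamma+\gamma^{-10/7}S^{4/7}+\gamma^{-4/7}S\right). \tag{1.1}
$$

The two sides agree up to a constant for $S\ge\gamma^{-2}$, and up to $\ln^2\frac1\gamma$ for $S\le\gamma^{-1}$. Between these ranges a gap remains.

Our inner method is that of Carmon, Hausler, Jambulapati, Jin and Sidford [3]. Playing the smoothness of a function against the growth of signed sums of vectors is an idea from Banach space theory (see Deville [4]). The lower bounds start from the chain of cubes of [1, 11] and hide it by random directions, as in [13, 2]. The sharp exponent $4/7$ comes from two further constructions: an average of dilations of the objective, and a convex function that is flat on a Hilbert cube.

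**Contents.** In Section 2 we build a family of norms from Hessians and bound them from above. In Section 3 we show how to correct such a norm when it is too small. Section 4 gives the method. Sections 5 and 6 establish the two terms of the lower bound, and Section 7 comments on the results.

**Notation.** The space $E$ is real and finite-dimensional. For a positive semidefinite $A:E\to E^*$, put $\|h\|_A=\langle Ah,h\rangle^{1/2}$. The unknown norm is $\|\cdot\|=\|\cdot\|_B$. In this norm, $L_3(f)$ is the Lipschitz constant of $\nabla^2f$, and $\sigma_3(f)$ is the largest $\sigma$ with

$$f(x+h)\ge f(x)+\langle\nabla f(x),h\rangle+\tfrac\sigma3\|h\|^3,\qquad x,h\in E.$$

The Taylor remainders of $f$ and $\nabla f$ are bounded by $\frac16L_3\|h\|^3$ and $\frac12L_3\|h\|^2$. Put

$$M_f(x,h)=\langle\nabla f(x+h)-\nabla f(x),h\rangle .$$

We use Lemmas 1, 4 and 5 of [10]: the inequality $M_f\ge\sigma\|h\|^3$ implies $\sigma_3(f)\ge\sigma$, and $f=\frac13\|\cdot\|^3$ has $M_f\ge\frac12\|h\|^3$ and $L_3\le2$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

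## 2 Norms generated by Hessians

Let $x^*$ be the minimizer of $f$, and let $\Delta(x)=f(x)-f(x^*)$. We place the origin at the starting point and divide $f$ by a known bound on the initial residual. Rescaling the unknown norm does not change $\sigma_3/L_3$. Thus, for $\gamma\in(0,\frac12]$, we consider the class $\mathcal F(\gamma)$ of functions such that

$$\Delta(0)\le1,\qquad\text{and}\qquad L_3(f)\le1,\ \ \sigma_3(f)\ge\gamma\ \text{ in some Euclidean norm.}$$

A method knows $\gamma$, may be randomized, and receives $f,\nabla f,\nabla^2f$ at its test points. We define $\mathcal N(\gamma,\epsilon)$ as the least $k$ with the following property. In every dimension there is a method which, for each $f\in\mathcal F(\gamma)$, has $\Delta\le\epsilon$ at one of its first $k$ test points with probability at least $\frac12$.

For $f\in\mathcal F(\gamma)$ we have

$$\|x-x^*\|^3\le\tfrac3\gamma\Delta(x),\qquad \|x-x^*\|^2_{\nabla^2f(x^*)}\le2\Delta(x)+\tfrac13\|x-x^*\|^3\le\tfrac2\gamma\Delta(x). \tag{2.1}$$

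Let $m=\lceil\log_2\frac1\gamma\rceil$, and define

$$\Phi(y)=\tfrac12\sum_{j=0}^m16^{-j}\Delta(2^jy),\qquad A(y)=\nabla^2\Phi(y)=\tfrac12\sum_{j=0}^m4^{-j}\nabla^2f(2^jy).$$

The operator $A(y)$ and differences of values of $\Phi$ can be computed in $O(m)$ calls. Clearly,

$$L_3(\Phi)\le1,\qquad\sigma_3(\Phi)\ge\tfrac\gamma2,\qquad\Phi(0)\le1,\qquad\Phi(y)\ge\tfrac\gamma6\|y-x^*\|^3. \tag{2.2}$$

The averaging gives $\Phi$ a doubling property, which $f$ may lack.

**Lemma 1** *For all $y$ we have $\Phi(2y)\le28\Phi(y)+4$.*

**Proof:** Interpolate $t\mapsto\Delta(tz)$ by a quadratic at $t=0,\frac12,1$, and evaluate at $t=2$. The remainder formula gives

$$\Delta(2z)\le3\Delta(0)-8\Delta(z/2)+6\Delta(z)+\tfrac12\|z\|^3\le3+6\Delta(z)+\tfrac12\|z\|^3 .$$

Taking $z=2^my$, we see that the last term of $\Phi(2y)$ is at most $1+6\Phi(y)+\frac\gamma4\|y\|^3$. The other terms sum to at most $16\Phi(y)$. Finally,

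$$\tfrac\gamma4\|y\|^3\le\gamma\|y-x^*\|^3+\gamma\|x^*\|^3\le6\Phi(y)+3.\qquad\square$$

**Lemma 2** *If $\Phi(y)\le10^6\gamma^{-2}$ and $\Delta(x)\le1$, then*

$$\|x-x^*\|_{A(y)}^3\le C\gamma^{-2}\Delta(x). \tag{2.3}$$

**Proof:** By convexity, $\Phi(y\pm w)\le\frac12\Phi(2y)+\frac12\Phi(\pm2w)$. Add these two inequalities and expand at $y$ and at $0$. Since $\Phi(y)\ge0$,

$$\|w\|^2_{A(y)}-\tfrac13\|w\|^3\le\Phi(2y)+1+2\|w\|^2_{A(0)}+\tfrac43\|w\|^3 .$$

Apply this to all $w$ with $\|w\|^3=1+\Phi(2y)$. We get

$$A(y)\preceq2A(0)+3(1+\Phi(2y))^{1/3}B.$$

Also $A(0)\preceq\nabla^2f(0)\preceq\nabla^2f(x^*)+(3/\gamma)^{1/3}B$. Hence, by Lemma 1,

$$A(y)\preceq2\nabla^2f(x^*)+C\gamma^{-2/3}B .$$

Now (2.1) yields

$$\|x-x^*\|^2_{A(y)}\le\tfrac4\gamma\Delta(x)+C\gamma^{-4/3}\Delta(x)^{2/3}\le C\gamma^{-4/3}\Delta(x)^{2/3}.\qquad\square$$

## 3 Random shifts

Call a vector $h\ne0$ *weak at $y$* if $\|h\|_{A(y)}\le\|h\|$. If there were no weak vectors, $\|\cdot\|^3_{A(y)}$ would be a valid regularizer. We cannot check this, but we can move $y$ whenever a weak vector shows itself.

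Fix $y$, write $A=A(y)$, and put $\varphi(s)=\frac12[\Phi(y+s)+\Phi(y-s)]-\Phi(y)$. By (2.2),

$$\tfrac\gamma6\|s\|^3\le\varphi(s)\le\tfrac12\|s\|_A^2+\tfrac16\|s\|^3. \tag{3.1}$$

**Lemma 3** *For any $h\neq0$, we can find in $O(m^2)$ calls a multiple $s$ of $h$ such that*

$$\varphi(s)\le1\le\max\{\varphi(2s),\|s\|_A\}. \tag{3.2}$$

*If $h$ is weak at $y$, then $\|s\|\ge\frac12$.*

**Proof:** Scale $h$ so that $\|h\|_A\in\{0,1\}$, and compute $v=\varphi(h)>0$. If $\|h\|_A=1$ and $v\le1$, take $s=h$.

Otherwise (3.1) gives $3v\le\|h\|^3\le6v/\gamma$. For $t=(\gamma/(2v))^{1/3}$ we then have $\|th\|_A\le1$ and $\|th\|^3\le3$, so $\varphi(th)\le1$. Double $t$ as long as $\varphi(2th)<1$, and take $s=th$. Since $\varphi(th)\ge\frac12\gamma vt^3$, there are $O(m)$ doublings.

If $\|s\|_A\le\|s\|<\frac12$, then $\varphi(2s)<\frac12+\frac16$, which contradicts (3.2). $\square$

A *shift of $y$ along a pair* of nonzero vectors is the following operation. Choose one of the two by a fair coin, compute its multiple $s$ from Lemma 3, and replace $y$ by $y\pm s$ with an independent fair sign.

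**Lemma 4** *Let $y_0=0$. Suppose that at each step, depending on the past, either $y_{i+1}=y_i$, or $y_i$ is shifted along a pair containing a vector weak at $y_i$. Let $J$ be the total number of shifts. Then, with probability at least $\frac45$,*

$$J\le10^6\gamma^{-2}\qquad\text{and}\qquad\sup_i\Phi(y_i)\le10^6\gamma^{-2}. \tag{3.3}$$

**Proof:** In conditional expectation, a shift increases $\Phi(y)$ by at most $1$. Since the norm is Euclidean, it increases $\|y-x^*\|^2$ by $\mathsf E\|s\|^2\ge\frac18$.

Let $\nu$ be the expected number of shifts in the first $i$ steps. By Jensen's inequality and (2.2),

$$\tfrac\gamma6\left(\tfrac\nu8\right)^{3/2}\le\tfrac\gamma6\,\mathsf E\|y_i-x^*\|^3\le\mathsf E\,\Phi(y_i)\le1+\nu .$$

If $\nu\ge1$, this gives $\nu\le12^2\cdot8^3\gamma^{-2}$. In any case $1+\nu\le10^5\gamma^{-2}$, for every $i$.

The sequence $y_i$ is a martingale, so $\Phi(y_i)$ is a nonnegative submartingale. By the inequalities of Markov and Doob, each bound in (3.3) fails with probability at most $\frac1{10}$. $\square$

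## 4 Affine-invariant accelerated scheme

For $A\succ0$, define the *trial step* at a point $z$ and its error by

$$h=\arg\min_u\left[\langle\nabla f(z),u\rangle+\tfrac12\|u\|^2_{\nabla^2f(z)}+\tfrac13\|u\|_A^3\right],\qquad w=A^{-1}\nabla f(z+h)+\|h\|_A\,h .$$

If $h=0$, then $z=x^*$ and we stop. The step is *accepted* if

$$\|w\|_A\le\tfrac12\|h\|_A^2. \tag{4.1}$$

**Lemma 5** *If $A=A(y)$ and (4.1) fails, then $h$ or $w$ is weak at $y$.*

**Proof:** The optimality condition for $h$ gives $Aw=\nabla f(z+h)-\nabla f(z)-\nabla^2f(z)h$. Hence $\|w\|_A^2\le\frac12\|h\|^2\|w\|$. If neither vector is weak, the right-hand side is at most $\frac12\|h\|_A^2\|w\|_A$, and (4.1) holds. $\square$

Denote by $\mathcal M(A,\hat x_0)$ Algorithm 1 of [3], with adjustment factor $2$, run in the norm $\|\cdot\|_A$ from $\hat x_0$. Each of its iterations selects one point $z$, and we answer with the point $z+h$ and the multiplier $\|h\|_A$.

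We need Theorem 1 of [3] in the following form. *If $f$ is convex and differentiable, and the first $t$ trial steps are accepted, then the $t$-th iterate satisfies*

$$f(\hat x_t)\le f(u)+C\,t^{-7/2}\|u-\hat x_0\|_A^3\qquad\text{for all }u\in E. \tag{4.2}$$

In the terms of [3], (4.1) is the $\frac12$-MS condition, and our multiplier satisfies the $(2,1)$-movement bound. The theorem there assumes an oracle that is valid at every $z$. To obtain one, replace each rejected step by the exact minimizer of $f(z+h)+\frac13\|h\|_A^3$, for which $w=0$. This does not affect the first $t$ iterations.

> **Cubic regularization in an unknown norm** $\qquad$ (4.3)
>
> **Initialization:** Set $x_0=y_0=0$ and $T=\lceil\gamma^{-4/7}\rceil$.
>
> **Stage $i\ge0$:**
>
> 1. If $A(y_i)$ has a null vector $h\ne0$, set $x_{i+1}=x_i$, obtain $y_{i+1}$ by a shift along $(h,h)$, and end the stage.
> 2. Otherwise run $\mathcal M(A(y_i),x_i)$ until $T$ steps are accepted or one is rejected. Let $x_{i+1}$ be the better of $x_i$ and the last completed iterate.
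> 3. If a step was rejected, obtain $y_{i+1}$ by a shift along its pair $(h,w)$. Otherwise set $y_{i+1}=y_i$.

Apart from the arbitrary choice of a null vector, every operation here is independent of coordinates.

**Theorem 1** *Let $f\in\mathcal F(\gamma)$ and $\epsilon\in(0,1)$. With probability at least $\frac45$, method (4.3) finds a point with $\Delta\le\epsilon$ within*

$$O\left(\gamma^{-2}\ln^2\tfrac1\gamma+\gamma^{-10/7}S^{4/7}+\gamma^{-4/7}S\right)$$

*calls of the oracle.*

**Proof:** Null vectors are weak, so by Lemma 5 we can apply Lemma 4. Assume that (3.3) holds, and let $t_i\le T$ be the number of accepted steps in stage $i$.

The method is monotone, so $\Delta(x_i)\le1$. For $t_i\ge1$, take $u=x_i+\theta(x^*-x_i)$ in (4.2), where $\theta\in[0,1]$. By convexity and (2.3),

$$\Delta(x_{i+1})\le\left(1-\theta+C_1\gamma^{-2}t_i^{-7/2}\theta^3\right)\Delta(x_i)$$

with an absolute constant $C_1$. We can assume $C_1\ge12$, so that $T^{7/2}\le C_1\gamma^{-2}$. Then $\theta=\gamma t_i^{7/4}/\sqrt{2C_1}$ is admissible, and

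$$\Delta(x_{i+1})\le\exp\left(-c\gamma t_i^{7/4}\right)\Delta(x_i).$$

This is also true for $t_i=0$. Therefore, over the stages that end with $\Delta>\epsilon$,

$$\sum t_i^{7/4}\le CS/\gamma .$$

Among these stages, those without a shift have $t_i=T$. Together they contain at most $CT^{-3/4}S/\gamma\le C\gamma^{-4/7}S$ steps. By Hölder's inequality, those with a shift contain at most

$$J^{3/7}(CS/\gamma)^{4/7}\le C\gamma^{-10/7}S^{4/7}$$

accepted steps. One more stage completes the process.

Each accepted step costs $O(1)$ calls. The rejected steps, the shifts and the operators $A(y_i)$ cost $O((J+1)m^2)$ calls in total. $\square$

## 5 Lower bound for the starting cost

Let $E=(\mathbb R^d)^n$ with $n\ge2$. Its points are $x=(x^{(1)},\dots,x^{(n)})$, and its standard norm is $|\cdot|$. For unit vectors $e_1,\dots,e_n\in\mathbb R^d$, put $u_i(x)=\langle e_i,x^{(i)}\rangle$. For $i<n$, define the *links* and the pairs of blocks

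$$\ell_i(x)=u_i(x)-u_{i+1}(x),\qquad z_i(x)=(x^{(i)},x^{(i+1)}).$$

The unknown norm will be

$$\|h\|^2=\sum_{i<n}\ell_i(h)^2+\alpha^2|h|^2,\qquad0<\alpha\le1. \tag{5.1}$$

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $0$ on $[-2,2]$ and $1$ outside $(-3,3)$. Let $G(t,z)=\frac13|t|^3\chi(t/|z|)$, with $G(t,0)=\frac13|t|^3$. For $0<\mu\le\alpha^3$, put

$$P=\sum_{i<n}\left[G(\ell_i,\mu z_i)+C_2\,\mu|z_i|^3\right].$$

**Lemma 6** *For a suitable absolute constant $C_2$, the function*

$$P-\sum_{i<n}\left(\tfrac13|\ell_i|^3+\mu|z_i|^3\right)$$

*is convex and nonnegative. Moreover, $L_3(P)\le C$ in the norm (5.1).*

**Proof:** The function $G$ is homogeneous of degree three and smooth away from the origin. Where the cutoff varies, $|t|$ and $|z|$ are comparable. Hence the third derivative of $G$ is bounded independently of $d$, and $\nabla^2G$ is $C$-Lipschitz.

The Hessian of $G-\frac13|t|^3$ vanishes for $|t|>3|z|$, so its norm is at most $C|z|$. Thus the Hessian of $G(\ell_i,\mu z_i)-\frac13|\ell_i|^3$ with respect to $z_i$ has norm at most $C\mu|z_i|$. Since $\nabla^2|z|^3\succeq3|z|I$, a large $C_2$ gives convexity. Nonnegativity follows because the value and the gradient vanish at the origin.

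As $\mu\le\alpha^3\le\alpha$, the $i$-th term of $P$ has a $C$-Lipschitz Hessian in the seminorm $p_i=(\ell_i^2+\alpha^2|z_i|^2)^{1/2}$. It remains to note that $\sum_ip_i(v)p_i(h)^2\le2\|v\|\,\|h\|^2$. $\square$

**Lemma 7** *Let $f=P-\beta u_1+Q$, where the number $\beta$ and the $C^2$ function $Q$ do not depend on $e_1,\dots,e_n$. Let $d\ge4n^2/\mu^2$. Then for any method there is a choice of these vectors such that, with probability at least $\frac34$, its test points $x_1,x_2,\dots$ satisfy*

$$|u_i(x_k)|\le\mu|x_k^{(i)}|,\qquad1\le k\le i\le n. \tag{5.2}$$

**Proof:** Draw the $e_i$ independently and uniformly. Let $f_k$ be $f$ without the terms $G(\ell_i,\mu z_i)$, $i\ge k$. It depends only on $e_1,\dots,e_k$.

Consider the run in which the $k$-th call is answered by $f_k$. In this run $x_k$ is independent of $e_k,\dots,e_n$. By Chebyshev's inequality, each condition in (5.2) fails with probability at most $1/(d\mu^2)$. So all of them hold with probability at least $\frac34$.

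In that case $|\ell_i(x_k)|\le\sqrt2\,\mu|z_i(x_k)|$ for $i\ge k$. The deleted terms then vanish at $x_k$ together with their first two derivatives, and our run is the true one. Averaging over the $e_i$ completes the proof. $\square$

**Theorem 2** *For $\epsilon<\frac14$ and sufficiently small $\gamma$, we have $\mathcal N(\gamma,\epsilon)\ge c\gamma^{-2}$.*

**Proof:** Take $f=P-u_1+\frac13|x^{(n)}|^3$ and $\alpha^3=\mu$. In this proof only, we add $|h^{(n)}|^2$ to the right-hand side of (5.1). Enlarging a norm does not increase $L_3$, so $L_3(f)\le C$. By Lemma 6 and Hölder's inequality,

$$M_f(x,h)\ge\tfrac12\Big(\sum_{i<n}|\ell_i(h)|^3+\sum_{i\le n}\alpha^3|h^{(i)}|^3+|h^{(n)}|^3\Big)\ge\frac{\|h\|^3}{2\sqrt{2n}} .$$

Thus the condition number is at least $c/\sqrt n$.

Since $u_1=\sum_{i<n}\ell_i+u_n$ and $\frac13|t|^3-t\ge-\frac23$, we have $f\ge-\frac23n$. At the point with blocks $(n+1-i)e_i$, the value of $f$ is at most $-\frac23n+C\mu n^4$. Choose $\mu$ so small that this is at most $-\frac n2$.

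For $k\le n/2$, write $u_1=\sum_{i<k}\ell_i+u_k$. Under (5.2),

$$f(x_k)\ge-\tfrac23(k-1)+\mu\left(|x_k^{(k)}|^3-|x_k^{(k)}|\right)\ge-\tfrac23k\ge-\tfrac n3 .$$

So $\frac3{2n}f$ has initial residual at most $1$, and residual at least $\frac14$ at the first $\lfloor n/2\rfloor$ test points. It belongs to $\mathcal F(\gamma)$ for $n=\lfloor c\gamma^{-2}\rfloor$. $\square$

## 6 Lower bound for the linear rate

The condition number of the above chain deteriorates with its length. For arbitrarily long chains we must add a term that restores uniform convexity, reveals no $e_i$, and has no curvature at the solution. The next lemma supplies it.

**Lemma 8** *Let $r_j=r_02^{-j}$, $j\in\mathbb Z$, with $r_0>0$. Let $\Pi_j$ be orthogonal projectors with decreasing ranges, and $\Pi_j=0$ for large $j$. There is a convex function $W\ge0$, with $L_3(W)\le C$ in the norm $|\cdot|$, such that:*

*(a) $W=0$ on $K=\{x:\ |\Pi_jx|\le r_j\ \text{for all }j\}$;*

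*(b) if $|\Pi_jh|\ge32r_j$, then $M_W(x,h)\ge\frac12r_j|\Pi_jh|^2$ for all $x$.*

**Proof:** Define $\Psi\in C^3(\mathbb R)$ by $\Psi=0$ on $(-\infty,1]$, $\Psi''(v)=\frac{15}{16}(v-1)^2(3-v)^2$ on $[1,3]$, and $\Psi''=0$ elsewhere. Then $\Psi'=1$ on $[3,\infty)$. The function $\Xi(v)=v\Psi'(v)-\Psi(v)=\int_1^vt\Psi''(t)\,dt$ satisfies

$$0\le\Xi\le\min\{2,3\Psi'\},\qquad|\Psi''|+|\Psi'''|\le C\,\Xi^{1/3}. \tag{6.1}$$

For $q\ge0$, put $R_j=(r_j^2+q)^{1/2}$ and $v_j=|\Pi_jx|^2/R_j^2$. Define

$$F(x,q)=\tfrac23q^{3/2}+\sum_jr_jR_j^2\,\Psi(v_j),\qquad W(x)=\min_{q\ge0}F(x,q).$$

The sum is locally finite in $x$. Its $j$-th term is a perspective of $\Psi$, so it is convex in $(|\Pi_jx|^2,q)$ and nondecreasing in the first argument. Hence $F$ and $W$ are convex. Taking $q=0$ gives (a).

*Smoothness.* For $x\notin K$, the minimizer is $q(x)=\omega^2>0$, where

$$\omega=\sum_jr_j\,\Xi(v_j). \tag{6.2}$$

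In particular $\Xi(v_j)\le\omega/r_j$, and therefore

$$\sum_j\frac{r_j}{R_j}\,\Xi(v_j)^{1/3}\le2\sum_{r_j\le\omega}\frac{r_j}\omega+\sum_{r_j>\omega}\Big(\frac\omega{r_j}\Big)^{1/3}\le C. \tag{6.3}$$

Differentiate the $j$-th term $a$ times in $x$ and $b$ times in $q$, where $a=b=1$ or $a+b=3$. The result involves only $\Psi''$ and $\Psi'''$, and it vanishes unless $1\le v_j\le3$. By homogeneity and (6.1), its norm is at most

$$C\,r_jR_j^{2-a-2b}\,\Xi(v_j)^{1/3}. \tag{6.4}$$

Thus $|F_{xq}|\le C$, while $F_{qq}\ge1/(2\omega)$. By the implicit function theorem, $W$ is $C^3$ outside $K$, and the derivative $q'$ of $q(x)$ along $h$ satisfies $|q'|\le C\omega|h|$.

Put $\hat h=(h,q')$. Since $F_q(x,q(x))\equiv0$, we have $D^2W[h]^2=D^2F[\hat h]^2$ and $D^3W[h]^3=D^3F[\hat h]^3$. Using (6.4), $\omega\le R_j$ and (6.3), we obtain

$$\left|D^3W[h]^3\right|\le\frac{|q'|^3}{4\omega^3}+C|h|^3\sum_j\frac{r_j}{R_j}\,\Xi(v_j)^{1/3}\le C|h|^3 .$$

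As $x$ approaches the closed convex set $K$, both $\nabla W=F_x$ and $F_{xx}$ tend to zero, and $0\preceq\nabla^2W\preceq F_{xx}$. So $W$ is $C^2$ on the whole space, and $L_3(W)\le C$.

*Curvature.* Suppose that $|\Pi_jx|\ge8r_j$. The convexity of the perspectives gives

$$D^2W[h]^2\ge2\sum_ir_i\Psi'(v_i)|\Pi_ih|^2\ge2|\Pi_jh|^2\sum_{i\le j}r_i\Psi'(v_i).$$

If $\omega\le4r_j$, then $v_j\ge\frac{64}{17}>3$, and the last sum is at least $r_j$. If $\omega>4r_j$, note that the indices $i>j$ contribute at most $2r_j$ to (6.2). By (6.1), the last sum is then at least $\frac23r_j$. In both cases $D^2W[h]^2\ge r_j|\Pi_jh|^2$.

Finally, if $|\Pi_jh|\ge32r_j$, then $|\Pi_j(x+th)|\ge8r_j$ on at least half of the interval $0\le t\le1$, whatever $x$ is. Integration gives (b). $\square$

Now fix integers $N,a\ge1$, and put

$$n=(a+1)N,\qquad\rho=2^{-1/N},\qquad\tau=\alpha^3=N^{-7/4},\qquad r_j=2^{-j}\sqrt N .$$

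Let $\Pi_j$ be the projector onto the blocks $i>jN$. The corresponding function $W$ does not depend on the $e_i$. Define

$$b_i=(1-\rho)^2\rho^{2i}\quad(0\le i<n),\qquad b_n=0,\qquad\lambda_i=(b_{i-1}-b_i)\rho^{-i}\quad(1\le i\le n).$$

Since $\frac1{2N}\le1-\rho\le\frac1N$, we have $b_0\le N^{-2}$ and

$$\lambda_i\ge\frac{\rho^i}{8N^3},\qquad\text{hence}\qquad\lambda_i\ge\tfrac18\tau^2r_j\quad\text{for }i\le jN. \tag{6.5}$$

Our objective function is

$$f=P-b_0u_1+\tfrac12\sum_{i\le n}\lambda_i|x^{(i)}|^2+\tau W. \tag{6.6}$$

**Lemma 9** *The condition number of (6.6) is at least $c\tau$ in the norm (5.1), and at least $c\tau^2$ in the standard norm.*

**Proof:** In the norm (5.1) we have $L_3(f)\le C+C\tau/\alpha^3\le C$. The same is true in the standard norm, because $\|h\|\le\sqrt5\,|h|$.

Write $M=M_f(x,h)$. By Lemma 6,

$$M\ge\tfrac12\sum_{i<n}|\ell_i(h)|^3+\sum_{i\le n}\lambda_i|h^{(i)}|^2+\tau M_W(x,h).$$

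Let $p=\lceil\log_2\frac1\tau\rceil$. Given $s>0$, choose $j$ with $s/64<r_j\le s/32$. Lemma 8(b) and (6.5) give three implications:

$$
\begin{aligned}
|\Pi_jh|\ge s&\ \Longrightarrow\ M\ge c\tau s^3,\\
|h-\Pi_jh|\ge s&\ \Longrightarrow\ M\ge c\tau^2s^3,\\
|h-\Pi_{j-p}h|\ge s&\ \Longrightarrow\ M\ge c\tau s^3 .
\end{aligned}
$$

For $s=|h|/2$, one of the first two applies. Hence

$$M\ge c\tau^2|h|^3=c\tau(\alpha|h|)^3, \tag{6.7}$$

which proves the claim for the standard norm.

Next, suppose that $t^2=\sum_i\ell_i(h)^2>0$, and take $s=t/4$. If the first or the third implication applies, then $M\ge c\tau t^3$.

Otherwise consider the links that lie within the blocks $i>jN$ or within the blocks $i\le(j-p)N$. Their contribution to $t^2$ is at most

$$4|\Pi_jh|^2+4|h-\Pi_{j-p}h|^2\le t^2/2.$$

At most $pN+1\le3N^2$ links remain. By Hölder's inequality they give $M\ge ct^3/N\ge c\tau t^3$.

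Together with (6.7), this shows that $M\ge c\tau\|h\|^3$. $\square$

**Theorem 3** *For $\epsilon\le2^{-13}$ and sufficiently small $\gamma$,*

$$\mathcal N(\gamma,\epsilon)\ge c\,\gamma^{-4/7}\ln\tfrac1\epsilon .$$

*If the norm is given to the method, then $c\,\gamma^{-2/7}\ln\frac1\epsilon$ calls are still necessary.*

**Proof:** Let $\bar x$ have blocks $\rho^ie_i$, and let

$$f_0=\tfrac13\sum_{i<n}|\ell_i|^3-b_0u_1+\tfrac12\sum_{i\le n}\lambda_i|x^{(i)}|^2 .$$

The $i$-th block of $\nabla f_0(\bar x)$ is $(b_i-b_{i-1}+\lambda_i\rho^i)e_i=0$, so $\bar x$ minimizes $f_0$. Moreover,

$$|\Pi_j\bar x|^2\le\frac{4^{-j}}{4^{1/N}-1}\le r_j^2,$$

so $W(\bar x)=0$. By Lemma 6 and the definition of $P$,

$$f\ge f_0,\qquad f(\bar x)\le f_0(\bar x)+C\mu n .$$

In particular, $\Delta(0)\le-f_0(\bar x)\le b_0\le N^{-2}$.

Assume that (5.2) holds and $\mu\le\frac12$. For $k\le aN$ and each of the last $N$ blocks,

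$$|x_k^{(i)}-\rho^ie_i|^2\ge(1-\mu^2)\rho^{2i}\ge\tfrac12\rho^{2n}.$$

Therefore, by (6.5) and for sufficiently small $\mu$,

$$\Delta(x_k)\ge\tfrac12\sum_i\lambda_i|x_k^{(i)}-\rho^ie_i|^2-C\mu n\ge\frac{\rho^{3n}}{32N^2}-C\mu n\ge\frac{2^{-3a-9}}{N^2}.$$

Thus $N^2f$ has initial residual at most $1$, and residual at least $2^{-3a-9}$ at the first $aN$ test points. By Lemma 7, this happens with probability at least $\frac34$.

Take the largest $a$ with $2^{-3a-9}>\epsilon$, so that $a\ge c\ln\frac1\epsilon$. By Lemma 9 we can take $N=\lfloor c\gamma^{-4/7}\rfloor$ for the unknown norm, and $N=\lfloor c\gamma^{-2/7}\rfloor$ for the standard one. $\square$

## 7 Discussion

**1.** Theorems 1–3 prove (1.1). In particular, for small $\gamma$,

$$\mathcal N(\gamma,\epsilon)=\Theta\left(\gamma^{-4/7}\ln\tfrac1\epsilon\right)\qquad\text{whenever }\ln\tfrac1\epsilon\ge\gamma^{-2}.$$

Informally, the growth of $f$ determines the norm only within a factor $\gamma^{1/3}$, and the cube of this error multiplies the condition number. Theorem 3 shows that in high dimension no amount of running time removes this loss.

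**2.** For a known norm, (4.2) with $A=B$ halves the residual in $O(\gamma^{-2/7})$ steps. The second part of Theorem 3 shows that restarting this method is optimal, including the factor $\ln\frac1\epsilon$. This gives the complexity of the class for which Section 5 of [10] had no lower bound.

**3.** We have not determined $\mathcal N$ for $\gamma^{-1}<\ln\frac1\epsilon<\gamma^{-2}$. In this range the two sides of (1.1) differ by a factor of at most $O(\gamma^{-12/49})$. The middle term of our upper bound appears because each shift restarts the inner method.

> *Can an accelerated scheme change its norm without losing its momentum, so that this term disappears?*

**4.** Method (4.3) uses $\gamma$ and a bound on the initial residual. Its constants are large, and we make no claim about its practical performance. The lower bounds need a dimension that grows with the number of calls.
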